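# The Worst-Case Ratio of Tabu Search for the Exact Max-k-Sat Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pankratov and Borodin studied a version of tabu search for exact MAX-$k$-SAT whose taboo tenure equals the number of variables $n$. They placed its worst-case ratio, over all formulas and initial assignments, between $\frac{k+1}{k+2}$ and $\frac{3k-3}{3k-2}$, and asked for a tight bound. We show that the answer is $\frac{k+1}{k+2}$. For fixed $k\ge3$ and all large $n$, we construct a satisfiable unweighted formula without repeated clauses on which the algorithm, started at the all-false assignment, satisfies at most a $\frac{k+1}{k+2}+O(n^{-1/2})$ fraction of the clauses. This holds for every tie-breaking rule and every tenure of at least $n-k$, even if the search runs forever. We also strengthen the known guarantee in two ways. First, tenure $n-k$ and $n-k+2$ steps per escape phase suffice. If either parameter is any smaller, and weights or repeated clauses are allowed, the ratio is exactly $\frac{k}{k+1}$. Second, for $k\ge3$ and both parameters at least $n$, the guarantee improves to $\frac{k+1}{k+2}+\Omega(n^{-3})$.

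## 1 Introduction

Local search is one of the standard ways to attack large instances of maximum satisfiability. In exact MAX-$k$-SAT, every clause consists of $k$ literals on $k$ different variables, and we seek a truth assignment that satisfies as many clauses, or as much clause weight, as possible. The simplest local search algorithm flips one variable at a time and stops when no flip helps. Tabu search continues past this point, using a list of recently flipped variables to keep it from returning at once.

How much does this memory buy in the worst case? Mastrolilli and Gambardella [4] studied the question for $k=2$. Pankratov and Borodin [5] took up general $k$, with a list as long as the number of variables $n$. They proved that tabu search satisfies at least a $\frac{k+1}{k+2}$ fraction of the clauses, and they gave an instance on which adversarial tie-breaking holds it to $\frac{3k-3}{3k-2}$. These bounds differ for every $k\ge3$. For MAX-3-SAT they are $\frac45$ and $\frac67$. Closing the gap is the first open problem in [5].

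We close it by showing that $\frac{k+1}{k+2}$ is tight (Theorem 3). As in [5], the initial assignment is chosen by an adversary. Our adversary needs no control over ties, and neither a longer list nor a longer run helps the algorithm. For $k\ge3$ the formulas are satisfiable and have no repeated clauses.

We also determine the resources needed for this ratio. A list of length $n-k$ and $n-k+2$ steps per escape phase are enough (Theorem 1). With less of either, the worst-case ratio on formulas with weights or repeated clauses equals that of basic local search (Theorem 4). Finally, for $k\ge3$ and the parameters of [5], the value $\frac{k+1}{k+2}$ is approached only as $n$ grows, and at a polynomial rate (Theorems 2 and 3).

## 2 Local Search Algorithms for MAX-k-SAT

Throughout, $n\ge k\ge2$, and constants in asymptotic notation may depend on $k$. A formula is a list of clauses over $x_1,\dots,x_n$ with positive weights. In an unweighted formula all weights are 1.

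We identify an assignment with the set $X\subseteq[n]=\{1,\dots,n\}$ of indices of its true variables. For disjoint sets $A,B$ with $|A|+|B|=k$, write
$$[A\mid B]=\bigvee_{a\in A}\bar x_a\ \vee\ \bigvee_{b\in B}x_b .$$
This clause is false at $X$ exactly when $A\subseteq X$ and $B\cap X=\emptyset$. The *cost* $f(X)$ is the weight of the clauses that are false at $X$. A variable is *active* at $X$ if it occurs in such a clause. The *neighbors* of $X$ are the assignments at Hamming distance one from it.

### 2.1 Oblivious Local Search

Oblivious local search moves to a cheapest neighbor as long as this strictly lowers the cost. It stops at a *local optimum*, an assignment with no cheaper neighbor.

### 2.2 Tabu Search

We use the algorithm of [5], but separate its single parameter into a *tenure* $t\ge0$ and a *step limit* $p\ge1$. Either may be infinite. The algorithm analyzed in [5] has $t=p=n$.

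Tabu search first runs oblivious local search, reaching a local optimum of some cost $u$. If $u=0$, it stops. Otherwise it begins an *escape phase*. A variable is *taboo* if it was flipped in one of the last $t$ steps of the current escape phase. Each step flips one variable, chosen by the first applicable rule below.

- **Aspiration.** If some neighbor has cost less than $u$, move to a cheapest neighbor.
- **Taboo.** If some active variable is not taboo, flip such a variable, choosing one that gives the least resulting cost.
- **LRU.** Flip the active variable whose most recent flip is oldest.

Ties are resolved arbitrarily. After an aspiration step, the algorithm returns to oblivious local search. If $p$ steps pass without aspiration, it outputs the local optimum at which the phase began. When $p=\infty$ the last phase may never end, and we still call its starting point the output. In all cases the output is a best assignment visited.

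The *approximation ratio* of a run is the weight satisfied by the output divided by the optimum. The *totality ratio* divides by the total weight instead, so it is never larger. Worst-case ratios are infima over formulas, initial assignments and tie-breaking choices.

## 3 Background

Oblivious local search has the tight ratio $\frac{k}{k+1}$ [1]. Khanna, Motwani, Sudan and Vazirani [3] obtained $1-2^{-k}$ with a non-oblivious local search, which is guided by a modified objective. By Håstad's theorem [2], no polynomial time algorithm achieves a larger constant for $k\ge3$ unless P = NP.

For MAX-2-SAT, Mastrolilli and Gambardella [4] showed that tabu search with tenure $n$ has ratio $\frac34$. They also found that its advantage over basic local search depends on the tenure. Theorems 1 and 4 locate the exact transition, for every $k$, for the algorithm of Section 2.2.

The two bounds of Pankratov and Borodin [5] are the best earlier ones that we know of for $k\ge3$. Later work, such as that of Poloczek and Williamson [6], compares tabu search with other algorithms experimentally.

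We use two ideas from this earlier work. The first, from [4, 5], is that when the LRU rule is first needed, every false clause had all of its literals true at the local optimum. The second comes from the bad instance in [5], which has $2k-1$ variables. That instance leads the search through the variables in a fixed order, with one clause for each step and further clauses that block aspiration. Our construction follows this plan on a long cycle. It arranges that the clauses needed for local optimality also do the steering and blocking, so that all additional clauses are negligible in number.

## 4 Worst-Case Analysis of Tabu Search

Consider a run whose output has cost $u>0$. After exchanging some variables with their negations, we may assume that the output is $\emptyset$. Call $|A|$ the *type* of the clause $[A\mid B]$. Let $W_j$ be the weight of the clauses of type $j$, and let $W$ be the total weight. Thus $W_0=u$. We begin with the classical bound [1].

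**Lemma 1** *For each $z\in[n]$, the clauses of the form $[\{z\}\mid B]$ weigh at least as much as the type 0 clauses containing $x_z$. Consequently $W_1\ge ku$ and $W\ge(k+1)u$.*

*Proof.* The difference of the two weights is $f(\{z\})-f(\emptyset)\ge0$. Sum over $z$. ∎

Let $X_0=\emptyset,X_1,X_2,\dots$ be the assignments of the last escape phase. Aspiration never applies in this phase, so

$$X_i\text{ and all its neighbors have cost at least }u\qquad(0\le i<p).\tag{1}$$

Our first theorem obtains the guarantee of [5] from weaker assumptions.

**Theorem 1** *If $t\ge n-k$ and $p\ge n-k+2$, then tabu search satisfies at least a $\frac{k+1}{k+2}$ fraction of the total weight.*

*Proof.* By Lemma 1 it suffices to show that $W_2+\dots+W_k\ge u$. Put $q=n-k+1$. At each of the first $q$ steps, all variables flipped earlier in the phase are taboo.

Suppose that one of these steps uses the LRU rule, and let the first such step start at $X_d$. No variable has been flipped twice, so the taboo variables are exactly those in $X_d$. Every active variable is taboo. Hence every clause false at $X_d$ has type $k$, and $W_k\ge f(X_d)\ge u$.

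Otherwise the first $q$ steps flip different variables, and $|X_q|=q<n$. Add one more index to obtain a neighbor $Y$ of $X_q$. By (1), $f(Y)\ge u$. Only $k-2$ variables are false in $Y$, so every clause false at $Y$ has type at least 2. ∎

This proof does not use the greedy choice in the taboo rule. Using it gives a strictly better guarantee.

**Theorem 2** *If $k\ge3$ and $t,p\ge n$, then the output of tabu search has cost at most $W/\left(k+2+\frac1{6n^3}\right)$. In particular, the totality ratio is at least $\frac{k+1}{k+2}+\Omega(n^{-3})$.*

*Proof.* Scale the weights so that $u=1$, and write $W=k+2+\varepsilon$. By Theorem 1, $\varepsilon\ge0$. Let $d$ be the least index such that $d=n-1$ or step $d+1$ uses the LRU rule, and put $Z=X_d$. The first $d$ steps use the taboo rule and flip different variables.

We claim that $W_k\ge1$ and that every clause false at $Z$ has type at least 2. In the LRU case this was shown above. If $d=n-1$, then $[n]$ is a neighbor of $Z$, so $W_k=f([n])\ge1$. Also, in this case the clauses false at $Z$ have type at least $k-1\ge2$. Together with Lemma 1, the claim gives
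$$W_1\le k+\varepsilon,\qquad W_2+\dots+W_k\le1+\varepsilon,\qquad W_2+\dots+W_{k-1}\le\varepsilon .$$
Call a clause $[A\mid\emptyset]$ with $A\subseteq Z$ *full*, and call every other clause of type at least 2 *stray*. Since $f(Z)\ge1$, the full clauses weigh at least $1-\varepsilon$. The stray clauses therefore weigh at most $2\varepsilon$.

We first examine the neighbors of $Z$. For $y\in Z$, let $\mu_y$ be the weight of the full clauses containing $\bar x_y$. Among the clauses with $A\subseteq Z$ and $B\cap Z=\{y\}$, let $\eta_y$ be the weight of those of type 0 and $\gamma_y$ the weight of those of type 1. By (1),
$$1\le f(Z\setminus\{y\})\le1+\varepsilon-\mu_y+\eta_y+\gamma_y,$$
and so
$$\mu_y\le\gamma_y+\eta_y+\varepsilon.\tag{2}$$

Let $H=\sum_{y\in Z}\eta_y$. Each clause counted by $H$ has $k-1$ variables outside $Z$. Summing Lemma 1 over $z\notin Z$ shows that the type 1 clauses with $A\not\subseteq Z$ weigh at least $(k-1)H$. Hence $\sum_y\gamma_y\le k+\varepsilon-(k-1)H$. Summing (2) over the at most $n-1$ elements of $Z$ gives
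$$k(1-\varepsilon)\le k-(k-2)H+n\varepsilon .$$
As $3\le k\le n$, it follows that $H\le2n\varepsilon$.

Now fix $i<d$. Among the clauses false at $X_i$, let $a_0$, $a_1$ and $a_*$ be the weights of the type 0, type 1 and full clauses. Then $a_0+a_1+a_*\ge1-2\varepsilon$. Let $e_i$ be the weight of the full clauses with $|A\setminus X_i|=1$. Let $K$ be the weight of the type 1 clauses with $B\cap X_i\ne\emptyset$. By (2),
$$K\ge\sum_{y\in X_i}\gamma_y\ge\sum_{y\in X_i}\mu_y-3n\varepsilon\ge ka_*+(k-1)e_i-3n\varepsilon .$$

Consider the sum
$$\Delta_i=\sum_{j\notin X_i}\bigl(f(X_i\cup\{j\})-f(X_i)\bigr).$$
Type 0 clauses contribute $-ka_0$ to it, and type 1 clauses contribute $(W_1-K-a_1)-(k-1)a_1$. Full clauses contribute $e_i$, and stray clauses contribute at most $2\varepsilon$. Therefore
$$\Delta_i\le k(1-a_0-a_1-a_*)-(k-2)e_i+(3n+3)\varepsilon\le6n\varepsilon-e_i .$$

Put $\delta_i=f(X_{i+1})-f(X_i)$, which is one of the terms of $\Delta_i$. By the taboo rule, the term of an active variable is at least $\delta_i$. The term of an inactive variable is nonnegative. Thus
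$$\delta_i+e_i\le6n\varepsilon\quad\text{if }\delta_i\ge0,\qquad\qquad e_i\le6n\varepsilon+n|\delta_i|\quad\text{if }\delta_i<0.$$
The positive $\delta_i$ sum to at most $6n(n-1)\varepsilon$. Since $f(Z)\ge f(X_0)$, so do the absolute values of the negative ones. Every full clause is counted in some $e_i$, so
$$1-\varepsilon\le\sum_{i<d}e_i\le6n(n-1)(n+1)\varepsilon .$$
This gives $\varepsilon\ge1/(6n^3)$. ∎

We now show that the constant $\frac{k+1}{k+2}$ cannot be improved. The proof of Theorem 1 suggests what to aim for: types $0$, $1$ and $k$ in proportion $1:k:1$, with almost nothing else.

**Theorem 3** *Fix $k\ge2$. For every sufficiently large $n$ there is an unweighted exact $k$-CNF formula on $n$ variables with the following property. For every $t\ge n-k$, every $p$ (including $p=\infty$) and every tie-breaking rule, tabu search started at the all-false assignment has approximation and totality ratio at most*
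$$\frac{k+1}{k+2}+O(n^{-1/2}).$$
*If $k\ge3$, the formula is satisfiable and has no repeated clauses.*

*Proof.* Let $N$ be the odd number among $n-k-1$ and $n-k$. Set
$$D=\lfloor\sqrt n\rfloor,\qquad h=k(D+1)+1,\qquad w=2kh+1,$$
$$L=N-4w,\qquad c=L+2w=N-2w.$$
Then $L=n-O(\sqrt n)$, and we take $n$ large enough that $L\ge1$. There are $kh$ even numbers in $[2,w-1]$. Choose pairwise disjoint sets $E_1,\dots,E_h$, each consisting of $k-2$ of them, and put $O_r=E_r\cup\{w\}$. We write $j\pm E=\{j\pm e:e\in E\}$.

For $0\le i\le N$, let
$$F_i=\{1,\dots,i\},\qquad R_i=\{i+1,\dots,N\}.$$
Since $F_N=R_0$ and $R_N=F_0$, the assignments $F_0,\dots,F_{N-1},R_0,\dots,R_{N-1}$ form a cycle of length $2N$. From $F_i$ or $R_i$ with $i<N$, the next assignment is obtained by flipping $x_{i+1}$. We will confine the search to this cycle.

The formula has five sets of clauses.

- $S_1$ consists of $[\emptyset\mid\{j\}\cup(j+O_r)]$ for $w<j\le w+L$ and $r\in[D]$.

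- $S_2$ consists of $[\{j\}\cup(j-O_r)\mid\emptyset]$ for $w<j\le N$ and $r\in[D]$.

- $S_3$ consists of $2N$ *markers*. For $0\le i<N$ and $X\in\{F_i,R_i\}$, the marker of $X$ is the clause on $x_i,x_{i+1},\dots,x_{i+k-1}$ that is false at $X$. Here indices are reduced modulo $N$ into $[N]$.

- $S_4$ consists of the *guards*. For each $r\in[h]$, an index $j$ with $2\le j\le c$ has the guard
$$[\{j\}\mid\{j-1\}\cup(N-E_r)],\tag{3}$$
and an index $j$ with $c<j\le N$ has the two guards
$$[\{j\}\mid\{j-1\}\cup(w+E_r)],\tag{4}$$
$$[\{j\}\cup E_r\mid\{j-1\}].\tag{5}$$

- $S_5$ consists of $[\{N+1,\dots,N+k\}\mid\emptyset]$ and, if $n=N+k+1$, also $[\{N+2,\dots,n\}\mid\emptyset]$.

The indices of a guard other than $j-1$ and $j$ are its *padding*. The padding lies in $(N-w,N)$ for (3), in $(w,2w)$ for (4), and in $(1,w)$ for (5). Since $2w<c<N-w$, every guard has $k$ different variables.

The set $S_5$ serves only to make all $n$ variables occur. Its clauses are satisfied on the cycle and at all neighbors of the cycle. On the cycle its variables are inactive, and flipping one of them leaves the cost unchanged. We ignore these variables when tracing the search.

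*Costs on the cycle.* Let $g(X)$ count the clauses of $S_1\cup S_2\cup S_3$ that are false at $X$, so that $f\ge g$. A literal occurs in at most $kD$ clauses of $S_1\cup S_2$. It occurs in exactly $k$ markers, because $F_i$ and $R_i$ are complementary in $[N]$. Hence

$$\text{one flip lowers }g\text{ by at most }k(D+1)=h-1.\tag{6}$$

The values of $x_i$ and $x_{i+1}$, with $x_0=x_N$, distinguish each of $F_i$ and $R_i$ from every other assignment on the cycle. So exactly one marker is false at each assignment on the cycle. In particular, $x_{i+1}$ is active at both $F_i$ and $R_i$.

Put $u=DL+1$. At $F_i$, the clauses of $S_1$ with parameter $j$ are false when $j>i$, and those of $S_2$ are false when $j\le i$. No guard is false, since that would require $x_j$ true and $x_{j-1}$ false. Therefore
$$f(F_i)=g(F_i)=u+D\max(0,\,i-w-L).\tag{7}$$
At $R_i$, the clauses of $S_1$ are false when $j+w\le i$, and those of $S_2$ are false when $j-w>i$. Therefore
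$$g(R_i)=1+D\min\bigl(L,\max(0,i-2w)\bigr)+D\max(0,N-w-i).$$
For $i\le c$ this is at least $1+D(N-3w)=u+Dw$. For $i\ge c$ it is at least $u$. Since $Dw\ge2kD\ge h-1$, we conclude that $g\ge u$ on the whole cycle, and that
$$g(F_i)\ge u+h-1\quad(i\ge c),\qquad g(R_i)\ge u+h-1\quad(i\le c).\tag{8}$$

*Flips out of order.* We claim that

$$\text{if }i+2\le j\le N,\text{ then at least }h\text{ guards are false at }F_i\cup\{j\}.\tag{9}$$

In this assignment $x_j$ is true and $x_{j-1}$ is false. If $j\le c$, all $h$ guards (3) of $j$ are false. If $j>c$ and $i\le w$, all $h$ guards (4) of $j$ are false. If $j>c$ and $i>w$, all $h$ guards (5) of $j$ are false.

*Aspiration never applies.* Let $X\in\{F_i,R_i\}$ with $0\le i<N$, and let $Y$ be obtained from $X$ by flipping $x_j$, where $j\in[N]$. We show that $f(Y)\ge u$. If $j\in\{i,i+1\}$, then $Y$ lies on the cycle and we are done. Otherwise there are three cases.

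1. Suppose $X=F_i$ with $i\ge c$, or $X=R_i$ with $i\le c$. Then $g(Y)\ge u$ by (6) and (8).

2. Suppose $X=F_i$ with $i<c$. If $j\ge i+2$, at least $h$ guards are false at $Y$ by (9). If $j\le i-1$, all $h$ guards (3) of the index $j+1$ are false at $Y$. In either case (6) gives $f(Y)\ge u-(h-1)+h>u$.

3. Suppose $X=R_i$ with $i>c$. All $h$ guards (4) of the index $i+1$ are false at $X$. Their paddings are disjoint and $j\notin\{i,i+1\}$, so at least $h-1$ of them remain false at $Y$. By (6), $f(Y)\ge u-(h-1)+(h-1)=u$.

In particular, the initial assignment $F_0$ is a local optimum of cost $u$, and an escape phase begins there.

*The execution.* Suppose that the first $i<N$ steps have flipped $x_1,\dots,x_i$. These variables are taboo, since $t\ge N$. The variable $x_{i+1}$ is active and not taboo. We compare it with any $x_j$ with $i+2\le j\le N$.

If $i<w+L$, then (6), (7) and (9) give
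$$f(F_i\cup\{j\})\ge f(F_i)+1>f(F_i)=f(F_{i+1}).$$
If $i\ge w+L$, then all of $S_1$ is already satisfied at $F_i$. Setting a variable to true cannot satisfy a false clause of $S_2$. So $g$ can fall only through the one false marker, and
$$f(F_i\cup\{j\})\ge f(F_i)-1+h>f(F_i)+D=f(F_{i+1}).$$
In both cases $x_{i+1}$ is the unique choice of the taboo rule.

After $N$ steps, all of $x_1,\dots,x_N$ are taboo and the LRU rule takes over. Inductively, at $R_i$ or $F_i$ the last $N$ flips were $x_{i+1},\dots,x_N,x_1,\dots,x_i$, in that order. These variables are all taboo. The oldest of them is $x_{i+1}$, and it is active, so it is flipped. Table 1 summarizes the run. The search never leaves the cycle, and its output has cost $u$.

**Table 1.** The escape phase, for $0\le i<N$ and $\ell\ge1$.

| Step | Current assignment | Taboo variables | Rule | Variable flipped |
|---|---|---|---|---|
| $i+1$ | $F_i$ | $x_1,\dots,x_i$ | taboo | $x_{i+1}$ |
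| $(2\ell-1)N+i+1$ | $R_i$ | $x_1,\dots,x_N$ | LRU | $x_{i+1}$ |
| $2\ell N+i+1$ | $F_i$ | $x_1,\dots,x_N$ | LRU | $x_{i+1}$ |

*The number of clauses.* We have
$$|S_1|=DL,\qquad|S_2|=D(L+3w),\qquad|S_3|+|S_5|\le2(L+4w)+2,$$
$$|S_4|=h(c-1)+2h\cdot2w=h(L+6w-1).$$
The total number $m$ of clauses is thus at most $(2D+2+h)(L+6w)$, and
$$\frac mu\le\left(k+2+\frac{k+3}{D}\right)\left(1+\frac{6w}{L}\right)=k+2+O(n^{-1/2}).$$
This proves the bound on the totality ratio $1-u/m$.

*The optimum.* Let $k\ge3$, and let $X^*$ be the set of odd indices in $[N]$. We check that $X^*$ satisfies every clause.

- Each clause of $S_1\cup S_2$ has literals of a single sign and contains two indices that differ by the odd number $w$. It is therefore satisfied.
- The padding of a guard is nonempty. It consists of positive literals with odd indices in (3) and (4), and of negative literals with even indices in (5). These literals are true.
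- The markers of $F_i$ and $R_i$ contain $x_{i+1}$ and $x_{i+2}$. For $i\le N-2$, these two variables agree in $F_i$ and in $R_i$, but differ in $X^*$. For $i=N-1$ they are $x_N$ and $x_1$. These differ in $F_i$ and in $R_i$, but agree in $X^*$ because $N$ is odd. So every marker is satisfied.
- The variables of $S_5$ are false, so its clauses are satisfied.

Hence the approximation ratio equals the totality ratio.

For $k=2$, make $x_j$ true exactly when $j\le N$ and $\lfloor j/w\rfloor$ is odd. This satisfies $S_1$, $S_2$ and $S_5$. A guard of $j$ can be false only if $w$ divides $j$. So at most $2hN/w+2N\le3N$ clauses are false. As $m\ge DL$, the optimum is $(1-O(n^{-1/2}))m$, and the bound on the approximation ratio follows.

*No clause is repeated when $k\ge3$.* The sets $E_r$ are now distinct. A clause of $S_1$ or $S_2$ determines $j$ as its smallest or largest index, respectively, and then determines $r$. The only consecutive indices in a guard are $j-1$ and $j$, and its padding then determines which guard of $j$ it is. The signs of the literals separate $S_1$, $S_2$ and $S_4$ from one another.

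Different markers are false at different assignments on the cycle. The indices of a marker form a cyclic interval of length $k$ in $[N]$. This fails for a clause of $S_1\cup S_2$, which has two indices at cyclic distance $w\ge k$. It also fails for a guard, in which a padding index has no cyclic neighbor. Finally, the clauses of $S_5$ are distinct and use variables that occur nowhere else. ∎

It remains to treat the parameters excluded from Theorem 1. Both of its assumptions turn out to be sharp.

**Theorem 4** *Fix $n\ge k\ge2$, and allow weights or repeated clauses. If $t\le n-k-1$ or $p\le n-k+1$, then the worst-case approximation and totality ratios of tabu search on $n$ variables both equal $\frac{k}{k+1}$. This remains true for satisfiable formulas and for any fixed tie-breaking rule.*

*Proof.* Lemma 1 gives the lower bound. For the upper bound, let $M$ be a positive integer and take

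- $M$ copies of $[\emptyset\mid[k]]$;
- $M+n$ copies of $[\{z\}\mid[k]\setminus\{z\}]$ for each $z\in[k]$;
- the clauses $[\emptyset\mid[k-1]\cup\{y\}]$ and $[\{y\}\mid[k-1]]$ for each $y$ with $k<y\le n$.

The all-true assignment satisfies this formula. Start the search at $\emptyset$.

Whenever $x_1,\dots,x_k$ are all false, the cost is $u=M+n-k$ and each of $x_{k+1},\dots,x_n$ is active. Whenever exactly one of $x_1,\dots,x_k$ is true, the cost is at least $M+n>u$. So $\emptyset$ is a local optimum. Moreover, while $x_1,\dots,x_k$ are false, aspiration does not apply, and the algorithm flips one of $x_{k+1},\dots,x_n$ provided that one of them is not taboo.

If $t\le n-k-1$, such a variable is always available, and the cost stays at $u$. In any case one is available at each of the first $n-k$ steps. If $p\le n-k+1$, at most one further step remains, and it cannot bring the cost below $u$. Under either assumption the output has cost $u$. The fraction of unsatisfied clauses is
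$$\frac{M+n-k}{M+k(M+n)+2(n-k)},$$
which tends to $\frac1{k+1}$ as $M\to\infty$. ∎

Combining Theorems 1–3 answers the question of [5].

**Corollary 1** *For every $k\ge2$, tabu search with $t=p=n$ has worst-case approximation ratio and worst-case totality ratio exactly $\frac{k+1}{k+2}$, the infimum being taken over all $n$. For fixed $k\ge3$, both worst-case ratios on $n$ variables exceed this value by at least $\Omega(n^{-3})$ and at most $O(n^{-1/2})$.*

## 5 Future work

Corollary 1 leaves open the exponent in the rate of convergence. The formulas of Theorem 4 rely on many copies of a few clauses, and the threshold for the tenure may be different when repeated clauses are forbidden. Our results also assume that the tenure is fixed during a run. It would be interesting to know whether a tenure that adapts to the history of the search can achieve a ratio above $\frac{k+1}{k+2}$ while still using the oblivious objective.
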